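\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\K}{\mathcal K}
\newcommand{\Kh}{\widehat K}
\newcommand{\B}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\Rng}{\mathcal R_\eta}
\newcommand{\Crl}{C_{\mathrm{rl}}}
\newcommand{\veps}{\varepsilon}
\newcommand{\SWEEP}{\texttt{SWEEP}}
\newcommand{\DD}{\texttt{DD}}

\begin{document}

\title{Rateless group testing: capacity and algorithms\\ for an unknown number of defectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

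\begin{abstract}
We study noiseless group testing of $N$ items when the number $K$ of defectives is unknown. One sequence of pools is fixed in advance. The experimenter decides only when to stop, and must then identify the defective set with vanishing error probability. We determine the capacity of this rateless problem, over all test designs, for $K=N^{1-\beta}$ and every $0<\beta<1$. It is given by a one-variable optimisation, and numerically is about $\min\{0.805,\ 0.566\,\beta/(1-\beta)\}$ bits per test. Not knowing $K$ therefore costs between $22\%$ and $25\%$ more tests. For any fixed $\eta>0$, a single random design with a polynomial-time detection algorithm approaches this capacity simultaneously for all $N^\eta\le K\le N^{1-\eta}$. The converse is approached already when $K$ is known up to a large constant factor. Both results follow from a first-order characterisation of the deadlines $T(K)=O(K\log N)$ that one sequence of tests can meet simultaneously on this range.
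\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{General introduction}

In group testing \cite{dorfman}, $K$ out of $N$ items are defective, and a test on a pool of items reports whether the pool contains a defective. A procedure is nonadaptive if all its pools are chosen before any outcome is seen. Its efficiency is measured by its rate, $\log_2\binom NK$ divided by the number of tests.

Aldridge, Baldassini and Johnson \cite{abj} studied these rates in the regimes $K=N^{1-\beta}$. They began from a practical objection to classical designs. Such a design needs $K$, or a bound on it, in advance. It promises nothing if testing is cut short, and is unlikely to profit if testing is extended. Their detection algorithms accordingly make no use of $K$. Their design still does, since each item enters each pool with probability $1/K$. The same is true of the later designs that attain the nonadaptive capacity
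\begin{equation}\label{eq:known}
 C_0(\beta)=\min\Big\{1,\ \ln 2\,\frac{\beta}{1-\beta}\Big\},
\end{equation}
found by Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{optimal}. A design tuned to a cautious upper bound on $K$ pays for that bound, however few defectives there really are.

To meet the objection in full, we need one sequence of tests whose prefixes are all good designs, with longer prefixes serving larger values of $K$. We call this \emph{rateless} group testing. It is the relevant model when pools must be prepared in advance but are assayed as needed. It also describes multiple access with fixed signature sequences, where the only feedback is a signal to stop.

The difficulty is that a pool is most useful when it holds about $N\ln2/K$ items. Early pools must be large, in case $K$ is small, and they are then largely wasted if $K$ is large. Restarting with a doubled guess loses a factor of at most four, so only the constant is in question. We determine that constant for every $\beta\in(0,1)$.

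\subsection{Paper outline}

Section \ref{sec:defs} defines the model, and Section \ref{sec:algs} describes our design and detection algorithm. The results, stated in Section \ref{sec:rates}, concern noiseless tests, exact recovery, and $N^\eta\le K\le N^{1-\eta}$ for an arbitrary fixed $\eta>0$.

\begin{description}
\item[Two clocks.] To a sequence of pool densities we attach two running sums, an information clock and a masking clock. Every test sequence has a density sequence such that, within $O(K\ln N)$ tests, recovery is impossible before both clocks are close to $1$ (Theorem \ref{thm:converse}). Every density sequence is realised by a design on which recovery succeeds, in polynomial time, once both clocks pass $1$ by a fixed margin (Theorem \ref{thm:achieve}). Each statement covers all $K$ in the range at once.
\item[Rateless capacity.] Optimising the clocks gives the capacity (Theorem \ref{thm:main}). It is attained by pools whose size at time $t$ is about a constant times $N\ln N/t$. It is strictly below \eqref{eq:known} at every sparsity.
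\item[Definite defectives.] The \DD\ algorithm of \cite{abj} attains the rateless capacity for $\beta\le 1/2$ (Theorem \ref{thm:dd}).
\end{description}

Section \ref{sec:numbers} evaluates the constants. The proofs are in the appendices.

\subsection{Previous work}

For known $K$, the route from \cite{abj} to \eqref{eq:known} passed through optimal decoding of Bernoulli designs \cite{sc16} and designs with near-constant column weight \cite{jas,thresholds}. The monograph \cite{survey} gives a full account.

For unknown $K$, work has concentrated on adaptive methods. Competitive group testing \cite{duhwang,wu} compares adaptive zero-error algorithms with and without knowledge of $K$. One can also estimate $K$ with very few tests and choose the main design afterwards; see \cite{damaschke} and \cite[Section 5.3]{survey}. Neither approach applies when all pools are fixed beforehand. Related problems without adaptivity include conflict resolution \cite{komlos} and random access coding with stop feedback \cite{yavas}. Inclusion probabilities that decay like $1/t$ are used by Yang, Gilad and Alizadeh \cite{riblt} for set reconciliation, where the measurements are sums. We know of no earlier determination of the best rate for rateless group testing.

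Our proofs use several existing ideas. Spatial coupling in group testing, with detection block by block followed by an iterative clean-up, is due to \cite{optimal}. That one coupled construction can suit many channels at once is familiar from coding theory \cite{kru}. Thresholding a likelihood ratio for each item is the method of separate decoding \cite{sc18}. We combine these using an empirical likelihood ratio, which handles any mixture of pool sizes.

Counting masked items by a correlation inequality goes back to \cite{mtt,aldridge}. It was developed in \cite{optimal,bay}, where very large pools and items of high degree are removed first. We need a version that keeps track of every pool size and treats all $K$ together. The loss relative to \eqref{eq:known} then comes from averaging over the scale of $K$.

\section{Definitions and notation}\label{sec:defs}

The defective set $\K$ is uniformly distributed among the $K$-subsets of $\{1,\dots,N\}$. We write
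\[
 L=\ln N,\qquad \beta_K=1-\frac{\ln K}{L},\qquad
 \Rng=\{K\in\mathbb N: N^\eta\le K\le N^{1-\eta}\},
\]
where $\eta\in(0,1/2)$ is fixed. Limits are taken as $N\to\infty$, and `with high probability' means with probability $1-o(1)$. Uniformly on $\Rng$,
\begin{equation}\label{eq:binom}
 \ln\binom NK=(1+o(1))\,\beta_K KL .
\end{equation}

\begin{definition}
A \emph{test sequence} is a sequence of pools $P_1,P_2,\ldots\subseteq\{1,\dots,N\}$. Test $t$ is positive if $P_t\cap\K\neq\emptyset$, and negative otherwise.

A \emph{rateless procedure} consists of a test sequence, a stopping time $\tau$ for its outcomes, and an estimate of $\K$ computed from the pools and the first $\tau$ outcomes. The test sequence may be random, but it is independent of $\K$ and its distribution does not depend on $K$. The \emph{error probability} is the probability that the estimate differs from $\K$.
\end{definition}

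\begin{definition}
Let $\beta\in(0,1)$ and $K_0=\lceil N^{1-\beta}\rceil$. A rate $R$ is \emph{ratelessly achievable} if, for every fixed $\rho>1$, there are rateless procedures whose error probability tends to $0$ and which satisfy $\E\tau\le(1+o(1))\log_2\binom NK/R$, both uniformly over $K_0\le K\le\rho K_0$. The \emph{rateless capacity} $\Crl(\beta)$ is the supremum of these rates.
\end{definition}

A pool of $pN$ items contains $x=Kp$ defectives on average, and we call $x$ its \emph{load}. Two functions of the load measure the value of the test:
\[
 h(x)=xe^{-x}-(1-e^{-x})\ln(1-e^{-x}),\qquad g(x)=-x\ln(1-e^{-x}),
\]
with $h(0)=g(0)=0$. The first is the limiting entropy of the outcome. The second measures protection against masking. As in \cite{abj}, a defective is \emph{masked} if each of its tests contains another defective.

\begin{definition}
A \emph{schedule} is a sequence $p_1,p_2,\ldots$ in $[0,1]$. Its \emph{information clock} and \emph{masking clock} are
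\[
 I_K(T)=\frac{\sum_{t\le T}h(Kp_t)}{K\ln(N/K)},\qquad
 M_K(T)=\frac{\sum_{t\le T}g(Kp_t)}{K\ln K}.
\]
\end{definition}

Finally, for a function $f$ of the load, put
\[
 \bar f(\nu)=\int_0^1 f(\nu/u)\,du=\nu\int_\nu^\infty\frac{f(x)}{x^2}\,dx .
\]
This is the average of $f$ over a long run of tests whose pool sizes are proportional to $1/t$ and whose last test has load $\nu$.

\section{Algorithms}\label{sec:algs}

The construction takes a schedule and a margin $\delta\in(0,1]$. It uses a small constant $a>0$, large constant integers $w\ll J$, and a small constant $\zeta>0$. These are chosen in that order in Appendix \ref{ap:achieve}, and none depends on $K$ or $N$.

\subsection{The coupled design}

The first $O(L^3)$ tests are \emph{pilot tests}. For each $n=1,\dots,\lceil\log_2N\rceil$ there are $\lceil L^2\rceil$ of them, containing each item independently with probability $2^{-n}$.

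The remaining tests are built as follows, with all random choices independent.
\begin{enumerate}
\item Assign each item to one of $J$ \emph{blocks}, uniformly at random.
\item Give test $t$ the \emph{class} $s=\lfloor a^{-1}\ln(1/p_t)\rfloor$. If $p_t=0$, leave its pool empty.
\item Let $m_s=\lceil (w/J)e^{as}\rceil$. Cut the tests of class $s$, in time order, into \emph{batches} of $(J+w-1)m_s$ tests. Cut each batch into \emph{groups} $z=1,\dots,J+w-1$ of $m_s$ tests each.
\item Group $z$ serves those of the blocks $z-w+1,\dots,z$ that exist. Each item in these blocks joins one test of the group, chosen uniformly at random.
\end{enumerate}
Thus every item lies in exactly $w$ tests of each complete batch.

\subsection{The stopping rule}

Let $n$ be the first pilot level at which the proportion $\phi_n$ of negative tests is at least $1/4$, and set
\[
 \Kh=\frac{\ln\phi_n}{\ln(1-2^{-n})}.
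\]
A batch $b$ of class $s$ has estimated load $x_b=\Kh e^{-as}$. It is \emph{usable} if $a\le x_b\le1/a$. We stop as soon as the set $\B$ of completed usable batches satisfies
\begin{equation}\label{eq:stop}
 \sum_{b\in\B}\frac{w\,h(x_b)}{x_b}\ge\Big(1+\frac\delta2\Big)\ln\frac N{\Kh}
 \qquad\text{and}\qquad
 \sum_{b\in\B}\frac{w\,g(x_b)}{x_b}\ge\Big(1+\frac\delta2\Big)\ln\Kh .
\end{equation}
We give up if $\Kh$ is undefined or outside $[2,N/2]$, or if $N$ tests have been used. Only the tests in $\B$ are used for detection.

\subsection{Detection -- the \SWEEP\ algorithm}

\paragraph{Step 1: sweep.} Start with $\cS=\emptyset$ and treat the blocks in order. When a block is reached, call a test \emph{open} if it contains no item of the current set $\cS$. Give each test $t$ the weight
\[
 \lambda_t=\begin{cases}
 0&\text{if $t$ is negative,}\\
 1&\text{if $t$ is positive and not open,}\\[1mm]
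 \dfrac{\#\{\text{open tests in the group of }t\}}{\#\{\text{open positive tests in the group of }t\}}&\text{if $t$ is positive and open.}
 \end{cases}
\]
The score $\Lambda_i$ of an item $i$ in the block is the product of the weights of its tests. After scoring the whole block, add to $\cS$ all its items with
\[
 \Lambda_i\ge(N/\Kh)^{1+\delta/4}.
\]

\paragraph{Step 2: clean-up.} Let $r=\lceil\zeta L\rceil$. Replace $\cS$ by the set of items $i$ that lie in no negative test and lie in at least $r$ tests containing no item of $\cS\setminus\{i\}$. Do this $\lceil\log_2N\rceil$ times, and output $\cS$.

\medskip
Each item lies in $O(L)$ of the tests used. Given the list of tests of each item, detection therefore takes $O(NL^2)$ arithmetic operations.

\section{Bounds on rates}\label{sec:rates}

We begin with the two general theorems. The first applies to every design.

\begin{theorem}\label{thm:converse}
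Every deterministic test sequence has a schedule, with $p_t\le|P_t|/N$, for which the following holds. Fix $\eta,\delta,\Gamma>0$. If $K\in\Rng$, $T\le\Gamma KL$ and
\[
 \min\{I_K(T),M_K(T)\}\le1-\delta,
\]
then any detection algorithm using the first $T$ outcomes succeeds with probability $o(1)$, even if it is told $K$. The bound is uniform in the test sequence, the algorithm, $K$ and $T$.
\end{theorem}

The schedule records the pool sizes after a trimming step that does not depend on $K$. Some trimming is necessary. Adding the same $N/K$ items to every pool of a good design raises all loads by about $1$, yet with probability about $1/e$ it changes no outcome.

\begin{theorem}\label{thm:achieve}
Fix $\eta,\Gamma>0$ and $\delta\in(0,1]$. There are constants $a,w,J,\zeta$ such that the following holds for the coupled design of any schedule. If $K\in\Rng$, $T\le\Gamma KL$ and
\[
 \min\{I_K(T),M_K(T)\}\ge1+\delta,
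\]
then $\pr(\tau>T)=N^{-\omega(1)}$, $\E\tau\le T+o(1)$, and \SWEEP\ has error probability $o(1)$. The bounds are uniform in the schedule, $K$ and $T$.
\end{theorem}

It follows that coupled designs can match any trade-off between different values of $K$ that a fixed design achieves.

\begin{corollary}\label{cor:universal}
Fix $\eta,\Gamma,\alpha,\veps>0$, and let deadlines $T(K)\le\Gamma KL$ be given for $K$ in a subset of $\Rng$. Suppose one deterministic test sequence allows recovery with probability at least $\alpha$ from its first $T(K)$ outcomes, for each such $K$. Then there is one coupled design on which, for each such $K$, the procedure of Section \ref{sec:algs} recovers $\K$ within $(1+\veps)T(K)$ tests with high probability.
\end{corollary}

When $K$ is known, the best schedule is $p_t=\ln2/K$, because $h$ and $g$ both peak at $\ln2$. The two theorems then reduce to \eqref{eq:known}. Our main result solves the optimisation when $K$ is unknown.

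\begin{theorem}\label{thm:main}
For every $\beta\in(0,1)$,
\begin{equation}\label{eq:cap}
 \Crl(\beta)=\frac1{\ln2}\,\max_{\nu>0}\,\min\Big\{\bar h(\nu),\ \frac{\beta}{1-\beta}\,\bar g(\nu)\Big\}.
\end{equation}
More precisely, with $\Crl$ given by this formula, the following hold for every $\veps>0$.
\begin{enumerate}
\item For each $\eta\in(0,1/2)$ there is a rateless procedure, with polynomial-time detection and no knowledge of $K$, whose error probability tends to $0$ uniformly on $\Rng$. For large $N$ it satisfies
\[
 \E\tau\le(1+\veps)\frac{\log_2\binom NK}{\Crl(\beta_K)}\qquad\text{for all }K\in\Rng .
\]
\item For each $\beta$ there is a constant $\rho$ with the following property, where $K_0=\lceil N^{1-\beta}\rceil$. If rateless procedures have error probability tending to $0$ uniformly on $[K_0,\rho K_0]$, then for large $N$
\[
 \E\tau\ge(1-\veps)\frac{\log_2\binom NK}{\Crl(\beta)}\qquad\text{for some }K\in[K_0,\rho K_0].
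\]
This holds even if the stopping rule and the detection algorithm are told $K$.
\end{enumerate}
\end{theorem}

The capacity is unchanged if we bound $\tau$ with high probability instead of in expectation. For achievability this is part of Theorem \ref{thm:achieve}, and for the converse we truncate $\tau$. The proof of the converse bounds the average over a log-uniform $K$, so the loss is not confined to exceptional values of $K$.

\begin{remark}
We have $\max\bar h<\ln2$ and $\max\bar g<(\ln2)^2$, so $\Crl(\beta)<C_0(\beta)$ for all $\beta\in(0,1)$. If the pools could be chosen after the pilot tests, the schedule $p_t=\ln2/\Kh$ would attain $C_0(\beta)$. Thus for unknown $K$ there is a first-order adaptivity gap at every sparsity. For known $K$ there is none when $\beta\ge1/(1+\ln2)$.
\end{remark}

The \DD\ algorithm \cite{abj} discards every item that lies in a negative test. It declares a remaining item defective if that item is the only remaining one in some positive test.

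\begin{theorem}\label{thm:dd}
Fix $\eta,\veps>0$. There is a rateless procedure using \DD, on the uncoupled design $J=w=1$, whose error probability tends to $0$ uniformly on $\Rng$. For large $N$ it satisfies $\E\tau\le(1+\veps)\log_2\binom NK/R_{\mathrm{DD}}(\beta_K)$ for all $K\in\Rng$, where
\[
 R_{\mathrm{DD}}(\beta)=\frac{\max_\nu\bar g(\nu)}{\ln2}\,\min\Big\{1,\frac\beta{1-\beta}\Big\}.
\]
For $\beta\le1/2$ we have $R_{\mathrm{DD}}(\beta)=\Crl(\beta)$.
\end{theorem}

Appendix \ref{ap:error} proves Theorems \ref{thm:converse} and \ref{thm:achieve} and the corollary. Appendix \ref{ap:rates} derives the rates from them, and Appendix \ref{ap:facts} collects the elementary facts we use.

\section{Numerical values}\label{sec:numbers}

The decimals in this section are numerical evaluations of \eqref{eq:cap}, and no proof depends on them. Write $E_1(x)=\int_x^\infty e^{-u}u^{-1}du$. The maximisers $\nu_h$ of $\bar h$ and $\nu_g$ of $\bar g$ are the solutions of
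\[
 \sum_{k\ge1}\frac{E_1((k+1)\nu_h)}k=e^{-\nu_h},\qquad
 \sum_{k\ge1}\frac{E_1(k\nu_g)}k=-\ln(1-e^{-\nu_g}).
\]
At a maximiser $\bar f(\nu)=f(\nu)$, so the last test is exactly as useful as the average one. We find
\[
 \nu_h\approx0.283,\quad \frac{\bar h(\nu_h)}{\ln2}\approx0.805,\qquad
 \nu_g\approx0.275,\quad \frac{\bar g(\nu_g)}{\ln2}\approx0.566 .
\]

For $\beta\ge0.588$ the optimum in \eqref{eq:cap} is at $\nu_h$, and the $t$th pool should hold about $0.506\,(N/t)\ln(N/t)$ items. For $\beta\le0.587$ it is at $\nu_g$, and the pool should hold about $0.702\,(N/t)\ln t$ items. In both cases about three quarters of the final tests are negative, compared with one half when $K$ is known.

\begin{center}
\begin{tabular}{l|ccccc}
$\beta$&0.10&0.25&0.50&0.55&$\ge0.60$\\\hline
$K$ known, $C_0$&0.077&0.231&0.693&0.847&1\\
$K$ unknown, $\Crl$&0.063&0.189&0.566&0.692&0.805\\
$K$ unknown, $R_{\mathrm{DD}}$&0.063&0.189&0.566&0.566&0.566\\
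$K$ known, Bernoulli \DD\ bound of \cite{abj}&0.059&0.177&0.531&0.531&0.531
\end{tabular}
\end{center}

The ratio $C_0/\Crl$ runs from about $1.225$ in the dense regimes to about $1.242$ in the sparse ones.

\section{Conclusions and further work}

We have found the first-order cost of fixing the pools without knowing the number of defectives, and a polynomial-time procedure that pays no more than this. The results are asymptotic, and the constants $J$ and $w$ are large when the margin is small. Some questions remain.
\begin{enumerate}
\item Find the best schedule explicitly when $K$ is known up to a given finite factor $\rho$. Theorems \ref{thm:converse} and \ref{thm:achieve} reduce this to an optimisation over schedules.
\item Treat the ranges $K=N^{o(1)}$ and $K=N^{1-o(1)}$, which we have excluded.
\item Find the rateless capacity with noisy tests, particularly when the noise level is also unknown.
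\end{enumerate}

\appendix

\section{Proofs: bounds on error probability}\label{ap:error}

\subsection{Trimming a test sequence}

We first define the schedule of Theorem \ref{thm:converse}. Call test $t$ \emph{oversized} if $t>N$ or $t|P_t|>NL^3$. The other pools have total size at most $NL^3\sum_{t\le N}1/t\le2NL^4$. Call an item \emph{heavy} if it lies in more than $L^7$ of them. There are at most $2N/L^3$ heavy items.

The \emph{trimmed pool} $P'_t$ is empty if $t$ is oversized, and is $P_t$ without its heavy items otherwise. Put $p_t=|P'_t|/N$. Every item lies in at most $L^7$ trimmed pools.

Now fix $K\in\Rng$ and $T\le\Gamma KL$, and write $x_t=Kp_t$. We consider only tests $t\le T$, and note that $T\le N$ for large $N$. By conditioning on its randomness, we may take the detection algorithm to be deterministic.

Let $\K_0$ contain each item independently with probability
\[
 \pi=(1-L^{-9})K/N .
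\]
Generate $\K$ from $\K_0$ by adding or deleting uniformly random items until exactly $K$ remain. With high probability:
\begin{enumerate}
\item[(E1)] $\K_0\subseteq\K$ and $|\K\setminus\K_0|\le2K/L^9$;
\item[(E2)] at most $K/L^2$ defectives are heavy;
\item[(E3)] every oversized pool contains at least two items of $\K_0$.
\end{enumerate}
Here (E1) is Chebyshev's inequality and (E2) is Markov's inequality. For (E3), an oversized pool has $\pi|P_t|\ge L^2/(2\Gamma)$, so it fails the requirement with probability $N^{-\omega(1)}$.

The next two subsections treat the two clocks, and together prove Theorem \ref{thm:converse}.

\subsection{Converse: the information clock}

Suppose $I_K(T)\le1-\delta$. Let $q_t$ be the point of $[1/L,1-1/L]$ nearest to $e^{-x_t}$. For $y\in\{0,1\}^T$, with $0$ denoting a negative test, put
\[
 \ell(y)=-\sum_{t:y_t=0}\ln q_t-\sum_{t:y_t=1}\ln(1-q_t).
\]
Since $\sum_ye^{-\ell(y)}=1$, at most $e^u$ vectors have $\ell(y)\le u$.

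Let $y'(\mathcal A)$ be the outcome vector of the trimmed pools when the defective set is $\mathcal A$. Under $\K_0$, trimmed test $t$ is negative with probability $(1-\pi)^{Np_t}=e^{-x_t}+O(L^{-9})$. Hence
\[
 \E\,\ell(y'(\K_0))\le\sum_{t\le T}h(x_t)+o(T).
\]
Adding or deleting one item changes $\ell(y'(\cdot))$ by at most $L^7\ln L$. By \eqref{eq:es}, the variance of $\ell(y'(\K_0))$ is at most $K(L^7\ln L)^2=o(K^2)$. On (E1), replacing $\K_0$ by $\K$ changes $\ell$ by $o(K)$. So with high probability
\[
 \ell(y'(\K))\le(1-\delta/2)K\ln(N/K).
\]

On (E1) and (E3), the true outcomes are determined by $y'(\K)$ and the set of heavy defectives. By (E2), with high probability they therefore lie in a fixed set of at most
\[
 (N/K)^{(1-\delta/2)K}(N+1)^{K/L^2}=o\left(\binom NK\right)
\]
vectors. Each vector is decoded to just one set, so the success probability is $o(1)$.\qed

\subsection{Converse: the masking clock}

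A single masked defective is enough to defeat detection, even when $K$ is known.

\begin{lemma}\label{lem:masked}
For any fixed design and detection algorithm, the probability that $\K$ contains a masked item and is nevertheless recovered is at most $K/(N-K+1)$.
\end{lemma}

\begin{proof}
Correctly recovered sets have distinct outcome vectors. Deleting a masked item does not change the outcomes. So deleting one masked item from each recovered set that has one gives distinct sets of size $K-1$. There are therefore at most $\binom N{K-1}$ such recovered sets.
\end{proof}

Suppose $M_K(T)\le1-\delta$. Let $\cU$ consist of the items that are not heavy and lie in no trimmed pool with $x_t<L^{-2}$. Those pools have total size at most $TN/(KL^2)\le\Gamma N/L$, so $|\cU|=(1-o(1))N$.

Let $Z$ count the items $i\in\cU\cap\K_0$ such that every trimmed pool containing $i$ contains another item of $\K_0$. On (E1) and (E3), each such item is masked in the original design. By Lemma \ref{lem:masked}, it suffices to show that $Z>0$ with high probability.

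Put $\gamma=1-1/L$. If $x_t\ge L^{-2}$, then $\pi(Np_t-1)\ge\gamma x_t$ for large $N$. By Harris's inequality, an item $i\in\cU$ is counted with probability at least
\[
 \pi\prod_{t:\,i\in P'_t}(1-e^{-\gamma x_t}).
\]
Pool $P'_t$ has $Nx_t/K$ items, so Jensen's inequality gives
\[
 \E Z\ge\pi|\cU|\exp\Big(-\frac N{\gamma K|\cU|}\sum_{t\le T}g(\gamma x_t)\Big).
\]
By \eqref{eq:scale}, the sum is at most $(1-\delta)K\ln K+o(T)$. Hence $\E Z\ge K^{\delta-o(1)}$.

Deleting an item $j$ from $\K_0$ cannot increase $Z$. It stops $i$ being counted only if $i=j$, or if $P'_t\cap\K_0=\{i,j\}$ for some $t$. So each $j$ affects at most $1+L^7$ counted items, and each counted item is affected by at most $1+L^7$ choices of $j$. Now \eqref{eq:es} gives
\[
 \Var Z\le(1+L^7)^2\,\E Z .
\]
By Chebyshev's inequality $\pr(Z=0)\le(1+L^7)^2/\E Z=o(1)$. This completes the proof of Theorem \ref{thm:converse}.\qed

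\subsection{\SWEEP: parameters and stopping time}\label{ap:achieve}

We turn to Theorem \ref{thm:achieve}. Define
\[
 \xi(a)=\max_{f\in\{h,g\}}\Big(\sup_{x\notin[2a,1/(2a)]}f(x)+\sup_{x\ge0,\ |u|\le2a}|f(e^ux)-f(x)|\Big).
\]
By Lemma \ref{lem:calc}, $\xi(a)\to0$ as $a\to0$. Choose $a<1/4$ with $\Gamma\xi(a)\le\delta\eta/8$.

Next choose $w$ so large that
\begin{equation}\label{eq:riemann}
 \sum_{v=1}^we^{-x(w-v)/w}\ln\frac1{1-e^{-xv/w}}\ \ge\ \Big(1-\frac\delta8\Big)\frac{w\,h(x)}x
 \qquad\text{for all }x\in[a,1/a].
\end{equation}
This is possible because the left side is $w$ times a Riemann sum for the integral \eqref{eq:identity}. The integrand is positive, and its singularity at $0$ is logarithmic uniformly in $x\in[a,1/a]$. Then choose $J\ge8w/\delta$. The constant $\zeta$ is chosen in Lemma \ref{lem:private}.

\begin{lemma}\label{lem:stop}
With probability $1-N^{-\omega(1)}$, we have $\Kh=(1+o(1))K$, $\tau\le T$ and $|\B|=O(L)$.
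\end{lemma}

\begin{proof}
Let $\mu_n=(1-2^{-n})^K$. By Hoeffding's inequality, with the stated probability $|\phi_n-\mu_n|\le L^{-1/4}$ at every pilot level. Some level is then chosen, since $\mu_n\ge1-K/N$ at the last one.

At the chosen level $\mu_n\ge1/4-o(1)$, which forces $2^n\to\infty$. Also $\mu_n^{2+o(1)}=\mu_{n-1}\le1/4+o(1)$. So $\mu_n$ is bounded away from $0$ and $1$, and $\Kh/K=\ln\phi_n/\ln\mu_n\to1$.

A test whose class is not usable has $Kp_t\notin[2a,1/(2a)]$. A test in a usable batch $b$ has $Kp_t$ within a factor $e^{2a}$ of $x_b$, and that batch has
\[
 (1+o(1))\,\frac{J+w-1}J\cdot\frac{wK}{x_b}
\]
tests. There are $O(1)$ usable classes, so the pilot tests and the incomplete usable batches account for $O(K)$ tests. Therefore, for $f\in\{h,g\}$,
\begin{equation}\label{eq:account}
 \sum_{t\le T}f(Kp_t)\le\xi(a)T+O(K)+(1+o(1))\frac{J+w-1}J\,K\sum_b\frac{wf(x_b)}{x_b},
\end{equation}
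where $b$ runs over the usable batches completed by time $T$.

We have $\xi(a)T\le(\delta/8)K\eta L$, and both $\ln K$ and $\ln(N/K)$ are at least $\eta L$. Since $(1+7\delta/8)/(1+\delta/8)>1+\delta/2$, both conditions in \eqref{eq:stop} hold by time $T$. Finally, each usable batch adds at least a positive constant to both sums in \eqref{eq:stop}, so $|\B|=O(L)$.
\end{proof}

Since $\tau\le N$ always, the lemma also gives $\E\tau\le T+o(1)$.

From now on we condition on $\K$, on pilot tests satisfying the lemma, and on a block assignment with $(1+o(1))K/J$ defectives in every block. Such an assignment occurs with high probability. The set $\B$ is now fixed, and the choices of tests within groups are still independent and uniform. Every item lies in $D=w|\B|=O(L)$ of the tests used, and every group has $\Theta(K)$ tests.

In a group of batch $b$, each block served contributes $x_b/w+o(1)$ defectives per test on average. With high probability:
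\begin{enumerate}
\item[(F1)] in every group of every $b\in\B$, and for any $v$ of the blocks it serves, the proportion of tests containing no defective from those blocks is $e^{-x_bv/w}+o(1)$;
\item[(F2)] no test of $\B$ contains more than $L$ defectives.
\end{enumerate}
For (F1), apply the bounded differences inequality, with deviation $K^{2/3}$, to each of the $O(L)$ counts involved. For (F2), a binomial variable with bounded mean exceeds $L$ with probability $N^{-\omega(1)}$.

\subsection{\SWEEP: the first step}

\begin{lemma}\label{lem:sweep}
With high probability, the set $\cS$ produced by Step 1 differs from $\K$ in $o(K)$ items.
\end{lemma}

\begin{proof}
\emph{Nondefective items.} Let $i$ be nondefective. The weights used to score its block depend only on the outcomes and on the tests joined by items of earlier blocks. They are therefore independent of the tests joined by $i$.

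In any group, the weights of the open tests sum to at most the number of open tests, and every other weight is at most $1$. So the mean weight in each group is at most $1$, and $\E\Lambda_i\le1$. By Markov's inequality, the expected number of nondefectives accepted is at most $N(\Kh/N)^{1+\delta/4}$. With high probability, their number is therefore at most $KN^{-\delta\eta/8}$.

Each of them lies in $O(L)$ tests. By (F2), only $o(K)$ defectives share a test with an accepted nondefective.

\emph{Defective items.} Let $i$ be a defective in block $j$. In each batch it joins the groups $z=j+v-1$ for $v=1,\dots,w$. Such a group serves at most $w-v$ blocks before $j$, and between $1$ and $v$ blocks from $j$ onwards.

Let $\chi_{b,v}$ indicate that the test of $i$ in this group of batch $b$ contains no defective from a block before $j$. Put
\[
 \sigma_i=\sum_{b\in\B}\sum_{v=1}^w\chi_{b,v}\ln\frac1{1-e^{-x_bv/w}} .
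\]
The terms are independent and bounded, so $\Var\sigma_i=O(L)$. Also $\E\chi_{b,v}\ge e^{-x_b(w-v)/w}-o(1)$. By \eqref{eq:riemann} and \eqref{eq:stop},
\[
 \E\sigma_i\ge\Big(1-\frac\delta8\Big)\Big(1+\frac\delta2\Big)\ln\frac N\Kh-o(L)
 \ge\Big(1+\frac{5\delta}{16}\Big)\ln\frac N\Kh-o(L).
\]
By the inequalities of Chebyshev and Markov, with high probability all but $o(K)$ defectives have
\begin{equation}\label{eq:ideal}
 \sigma_i\ge\Big(1+\frac{9\delta}{32}\Big)\ln\frac N\Kh .
\end{equation}

\emph{Induction over blocks.} Assume that all these events hold, and that $o(K)$ errors have been made before block $j$. Consider group $j+v-1$ of batch $b$. Suppose it serves $u$ blocks before $j$, and $v'\le v$ blocks from $j$ onwards.

Each earlier error affects at most one test of the group. By (F1), the proportion of open tests is $e^{-x_bu/w}+o(1)$. The proportion of open positive tests is $e^{-x_bu/w}(1-e^{-x_bv'/w})+o(1)$. So an open positive test has weight at least $(1-o(1))/(1-e^{-x_bv/w})$.

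Let $i$ be a defective in block $j$ that shares no test with an accepted nondefective. Its tests with $\chi_{b,v}=1$ are open and positive, and its other tests have weight at least $1$. Hence $\ln\Lambda_i\ge\sigma_i-o(L)$. If $i$ also satisfies \eqref{eq:ideal}, it is accepted.

So block $j$ adds $o(K)$ errors. Since $J$ is constant, the lemma follows.
\end{proof}

\subsection{\SWEEP: the clean-up}

Call a test \emph{private} to a defective if it contains that defective and no other.

\begin{lemma}\label{lem:private}
If $\zeta$ is small enough, then with high probability every defective has at least $2r$ private tests.
\end{lemma}

\begin{proof}
Let $X$ be the number of private tests of a given defective. Its tests are private independently of one another. A test in batch $b$ fails to be private with probability at most $1-e^{-x_b}+o(1)$. So for $\theta\in(0,1)$,
\[
 \pr(X<2r)\le\theta^{-2r}\,\E\theta^X\le\theta^{-2r}\prod_{b\in\B}\big(1-e^{-x_b}+\theta+o(1)\big)^w .
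\]
The second condition in \eqref{eq:stop} says that $\prod_b(1-e^{-x_b})^w\le\Kh^{-1-\delta/2}$. There are $O(L)$ factors and $x_b\ge a$. We can therefore fix $\theta$ so that the displayed product is at most $K^{-1-\delta/3}$. Then fix $\zeta$ so that $\theta^{-2r}\le K^{\delta/6}$, and take a union bound over the $K$ defectives.
\end{proof}

For a set $U$ of items, define its number of \emph{collisions} to be $\sum_t\max\{|P_t\cap U|-1,0\}$, summed over the tests of $\B$.

\begin{lemma}\label{lem:expand}
There is a constant $\veps_0>0$ such that, with high probability, every set $U$ with $1\le|U|\le\veps_0K$ has fewer than $r|U|/6$ collisions.
\end{lemma}

\begin{proof}
Reveal the $D|U|$ choices made by the items of $U$ one at a time. Every group has $\Theta(K)$ tests, so each choice creates a collision with conditional probability at most $A\veps_0$, for a constant $A$. The probability of at least $r|U|/6$ collisions is thus at most
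\[
 2^{D|U|}(A\veps_0)^{r|U|/6}.
\]
Since $D=O(L)$ and $r\ge\zeta L$, this is at most $N^{-2|U|}$ for small $\veps_0$. There are at most $N^u$ sets of size $u$, so a union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:achieve}]
Assume the conclusions of Lemmas \ref{lem:stop}--\ref{lem:expand}. Let $E$ and $E'$ be the sets of misclassified items before and after a round of Step 2, where $|E|=o(K)$. We claim that every $i\in E'$ lies in at least $r$ tests that meet $E\setminus\{i\}$.

If $i$ is defective, it was rejected. So more than $r$ of its private tests contain an item of $\cS\setminus\{i\}$, and any such item is a nondefective in $E$. If $i$ is nondefective, it was accepted. So it lies in at least $r$ positive tests with no item of $\cS\setminus\{i\}$, and each of these contains a defective in $E$. This proves the claim.

In particular, $E'$ is empty if $E$ is. Suppose $E\ne\emptyset$ and $|E'|\ge|E|/2$. Form $U$ by adjoining to $E$ a subset of $E'$ of size $k=\lceil|E|/2\rceil$, so that $|U|\le3k$. By the claim, the items of $U$ have at least $rk$ incidences with tests containing two or more items of $U$. So $U$ has at least $rk/2\ge r|U|/6$ collisions, contradicting Lemma \ref{lem:expand}.

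Hence each round removes more than half of the remaining errors, and none is left after $\lceil\log_2N\rceil$ rounds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:universal}]
We may assume $\veps\le1$. Take the schedule given by Theorem \ref{thm:converse}. Both its clocks are at least $1-o(1)$ at each deadline, which also gives $T(K)=\Omega(KL)$.

Duplicate each entry of the schedule independently with probability $\veps/2$. By Hoeffding's inequality, except with probability $e^{-\Omega(KL)}$, both clocks of the new schedule exceed $1+\veps/3$ by time $(1+\veps)T(K)$. By a union bound, some realisation has this property for all the given $K$. Apply Theorem \ref{thm:achieve} to it.
\end{proof}

\section{Proofs: bounds on achievable rates}\label{ap:rates}

\subsection{A lemma for rate calculations}

Define $c(\beta)$ by
\begin{equation}\label{eq:c}
 \frac1{c(\beta)}=\max_{\nu>0}\,\min\Big\{\frac{\bar h(\nu)}\beta,\frac{\bar g(\nu)}{1-\beta}\Big\}.
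\end{equation}
By \eqref{eq:binom}, the rate \eqref{eq:cap} corresponds to $(1+o(1))\,c(\beta)KL$ tests.

\begin{lemma}\label{lem:minimax}
The maximum in \eqref{eq:c} is attained at a unique point $\nu(\beta)$, and both $\nu(\beta)$ and $c(\beta)$ are continuous. For each $\beta$ there is $\lambda\in[0,1]$ such that
\[
 f=\frac\lambda\beta\,h+\frac{1-\lambda}{1-\beta}\,g
 \qquad\text{satisfies}\qquad
 \bar f(\nu)\le\frac1{c(\beta)}\quad\text{for all }\nu\ge0 .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:calc}, $\bar h$ and $\bar g$ are continuous and strictly concave on $[0,\ln2]$, and decreasing afterwards. So we may restrict $\nu$ to this interval. The minimum of two strictly concave functions is strictly concave, which gives uniqueness. Continuity then follows by compactness.

The function $\lambda\bar h(\nu)/\beta+(1-\lambda)\bar g(\nu)/(1-\beta)$ is affine in $\lambda\in[0,1]$ and concave in $\nu\in[0,\ln2]$. The minimax theorem supplies the required $\lambda$.
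\end{proof}

\subsection{The harmonic schedule}\label{ap:harmonic}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
Fix $\delta\in(0,1]$. Let $\beta(t)$ be the point of $[\eta,1-\eta]$ nearest to $1-\ln t/L$, and use the schedule
\[
 p_t=\min\Big\{1,\ (1+2\delta)\,\nu(\beta(t))\,c(\beta(t))\,\frac Lt\Big\}.
\]
Given $K\in\Rng$, write $\beta=\beta_K$ and $T=\lfloor(1+2\delta)c(\beta)KL\rfloor$. For $T/L\le t\le T$ we have $\beta(t)=\beta+o(1)$, and so $Kp_t=(1+o(1))\nu(\beta)T/t$.

The functions $h(\nu/u)$ and $g(\nu/u)$ are uniformly continuous for $u\in(0,1]$ and $\nu$ in a compact subset of $(0,\infty)$. Using also \eqref{eq:scale}, we obtain, uniformly in $K$,
\[
 I_K(T)=(1+2\delta)c(\beta)\frac{\bar h(\nu(\beta))}\beta+o(1),\qquad
 M_K(T)=(1+2\delta)c(\beta)\frac{\bar g(\nu(\beta))}{1-\beta}+o(1).
\]
By \eqref{eq:c}, both exceed $1+\delta$ for large $N$. Theorem \ref{thm:achieve} now gives the result, on taking $2\delta<\veps$.
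\end{proof}

\subsection{Averaging over the number of defectives}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
Write $c=c(\beta)$ and take $f$ from Lemma \ref{lem:minimax}. Fix an integer $n\ge2$, and put
\[
 \delta=1/n,\qquad\rho=n^n,\qquad T_{\max}=\lceil c\rho(\ln\rho)K_0L\rceil .
\]
Note that $\ln(\delta\rho)=(1-\delta)\ln\rho$.

Condition on the test sequence, and take its schedule from Theorem \ref{thm:converse}. For real $\kappa\in[1,\rho]$, let $T(\kappa)$ be the least $T$ with
\begin{equation}\label{eq:Tk}
 \sum_{t\le T}f(\kappa K_0p_t)\ge(1-\delta)\kappa K_0L,
\end{equation}
or infinity if there is none. Since $f(x)/x$ is decreasing, $T(\kappa)$ is nondecreasing. Put $S(\kappa)=\min\{T(\kappa),T_{\max}\}$.

\emph{Step 1: no schedule is fast on average.} We claim that
\begin{equation}\label{eq:average}
 \int_1^\rho\frac{S(\kappa)}{\kappa^2}\,d\kappa\ge(1-\delta)^3\,cK_0L\ln\rho .
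\end{equation}
If $T(\delta\rho)>T_{\max}$, the interval $[\delta\rho,\rho]$ alone contributes at least $T_{\max}/\rho$, which is enough.

Otherwise, for $t\le T(\delta\rho)$ let $\kappa_t=\inf\{\kappa\ge1:T(\kappa)\ge t\}$, so that $\kappa_t\le\delta\rho$. Test $t$ is needed in \eqref{eq:Tk} only when $\kappa\ge\kappa_t$. Whatever its pool size, the substitution $u=\kappa_t/\kappa$ gives
\[
 \int_{\kappa_t}^\infty\frac{f(\kappa K_0p_t)}{\kappa^2}\,d\kappa
 =\frac{\bar f(\kappa_tK_0p_t)}{\kappa_t}
 \le\frac1{c\kappa_t}
 \le\frac1{c(1-\delta)}\int_{\kappa_t}^\rho\frac{d\kappa}{\kappa^2}.
\]
Now take \eqref{eq:Tk} at $T=T(\kappa)$, divide by $\kappa^2$, and integrate over $[1,\delta\rho]$. This yields
\[
 (1-\delta)K_0L\ln(\delta\rho)
 \le\frac1{c(1-\delta)}\sum_{t\le T(\delta\rho)}\int_{\kappa_t}^\rho\frac{d\kappa}{\kappa^2}
 \le\frac1{c(1-\delta)}\int_1^\rho\frac{S(\kappa)}{\kappa^2}\,d\kappa .
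\]
The last inequality holds because $\kappa>\kappa_t$ and $t\le T(\delta\rho)$ together imply $t\le S(\kappa)$. This proves \eqref{eq:average}.

\emph{Step 2: no procedure stops early.} Let $K=\lceil\kappa K_0\rceil$ and $T=S(\kappa)-1$. Since \eqref{eq:Tk} fails at $T$ and $f(x)/x$ is decreasing, $\sum_{t\le T}f(Kp_t)<(1-\delta)KL$. As $\beta_K=\beta+o(1)$, it follows that
\[
 \lambda I_K(T)+(1-\lambda)M_K(T)\le1-\delta+o(1).
\]
So one of the clocks is at most $1-\delta/2$, and $T=O(KL)$. By Theorem \ref{thm:converse}, the probability of stopping before time $S(\kappa)$ with the correct answer is $o(1)$. This is uniform in $\kappa$ and in the test sequence.

Now average over the test sequence. The error probability tends to $0$ and $S(\kappa)\le T_{\max}$. So, with $K=\lceil\kappa K_0\rceil$ defectives,
\[
 \E\tau\ge\E S(\kappa)-o(K_0L).
\]
Combining this with \eqref{eq:average} gives
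\[
 \frac1{\ln\rho}\int_1^\rho\frac{\E\tau}{c\,\kappa K_0L}\,\frac{d\kappa}\kappa\ \ge\ (1-\delta)^3-o(1).
\]
The left side is an average over $\kappa$, so some $\kappa$ attains the bound. Choosing $n$ with $(1-\delta)^3>1-\veps$ proves part 2. The two parts together give \eqref{eq:cap}.
\end{proof}

\subsection{\DD}

\begin{proof}[Proof of Theorem \ref{thm:dd}]
Use the schedule of Appendix \ref{ap:harmonic}, with $\nu(\beta)$ replaced by the maximiser $\nu_g$ of $\bar g$, and $c(\beta)$ replaced by
\[
 c_{\mathrm{DD}}(\beta)=\max\{\beta,1-\beta\}/\bar g(\nu_g).
\]
Take $J=w=1$, and replace \eqref{eq:stop} by
\[
 \sum_{b\in\B}\frac{g(x_b)}{x_b}\ge\Big(1+\frac\delta2\Big)\max\Big\{\ln\Kh,\ \ln\frac N\Kh\Big\}.
\]
The factor $(J+w-1)/J$ in \eqref{eq:account} is now $1$. So the proof of Lemma \ref{lem:stop} gives $\E\tau\le(1+2\delta)c_{\mathrm{DD}}(\beta_K)KL+o(1)$. Property (F1) and Lemma \ref{lem:private} hold as before.

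Condition on the tests joined by the defectives. By (F1), a nondefective avoids all negative tests with probability
\[
 \prod_{b\in\B}(1-e^{-x_b}+o(1))\le(K/N)^{1+\delta/3}.
\]
With high probability, at most $KN^{-\delta\eta/4}$ nondefectives do so. Given the set of these items, their tests are independent and uniform among the $\Theta(K)$ positive tests of each batch. They meet all of $2r$ specified private tests of a defective with probability at most $O(N^{-\delta\eta/4})^{2r}=N^{-\omega(1)}$. Hence \DD\ finds every defective with high probability, and it never accepts a nondefective.

Finally $\bar h\ge\bar g$ by Lemma \ref{lem:calc}, so $c(\beta)=c_{\mathrm{DD}}(\beta)$ for $\beta\le1/2$.
\end{proof}

\section{Proofs: background facts}\label{ap:facts}

\begin{lemma}\label{lem:calc}
Let $f$ be either $h$ or $g$.
\begin{enumerate}
\item The function $f$ is continuous on $[0,\infty)$ and vanishes at $0$ and at infinity. Consequently
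\begin{equation}\label{eq:scale}
 \sup_{x\ge0}|f(\gamma x)-f(x)|\to0\qquad\text{as }\gamma\to1 .
\end{equation}
\item We have $f'>0$ on $(0,\ln2)$ and $f'<0$ on $(\ln2,\infty)$.
\item The ratio $f(x)/x$ is decreasing, $h\ge g$, and
\begin{equation}\label{eq:identity}
 \frac{h(x)}x=\int_0^1e^{-x(1-u)}\ln\frac1{1-e^{-xu}}\,du .
\end{equation}
\item The function $\bar f$ is continuous, strictly concave on $[0,\ln2]$, and decreasing on $[\ln2,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The limits in part 1 are immediate. They make $f(e^u)$ uniformly continuous in $u\in\mathbb R$, which gives \eqref{eq:scale}.

For part 2, put $q=e^{-x}$. Then $h$ is the binary entropy of $q$, and $g=\ln q\,\ln(1-q)$. The derivative of the latter in $q$ has the sign of $\psi(q)=(1-q)\ln(1-q)-q\ln q$. This function vanishes at $0$ and $1/2$, is strictly concave between them, and satisfies $\psi(1-q)=-\psi(q)$. So it is positive on $(0,1/2)$ and negative on $(1/2,1)$.

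For part 3, differentiation gives
\[
 \frac d{dx}\big(e^xh(x)\big)=-e^x\ln(1-e^{-x})=\sum_{k\ge1}\frac{e^{-(k-1)x}}k .
\]
Integrating from $0$ proves \eqref{eq:identity}. The displayed derivative is decreasing, so $e^xh(x)\ge-xe^x\ln(1-e^{-x})$, that is, $h\ge g$. The integrand of \eqref{eq:identity} decreases in $x$, and so does $g(x)/x=-\ln(1-e^{-x})$.

For part 4, continuity follows from dominated convergence. Differentiating and integrating by parts gives
\[
 \bar f'(\nu)=\int_\nu^\infty\frac{f'(x)}x\,dx,\qquad \bar f''(\nu)=-\frac{f'(\nu)}\nu .
\]
The claims now follow from part 2.
\end{proof}

We also use three standard inequalities, all of which can be found in \cite{blm}. Let $\K_0$ contain each item independently with probability $\pi$.

\emph{Harris's inequality} states that the probability of an intersection of increasing events of $\K_0$ is at least the product of their probabilities.

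The \emph{Efron--Stein inequality} gives, for any real function $Z$ of $\K_0$,
\begin{equation}\label{eq:es}
 \Var Z\le\pi(1-\pi)\sum_j\E\big(Z(\K_0\cup\{j\})-Z(\K_0\setminus\{j\})\big)^2
 \le\E\sum_{j\in\K_0}\big(Z(\K_0)-Z(\K_0\setminus\{j\})\big)^2 .
\end{equation}

The \emph{bounded differences inequality} concerns a function of $n$ independent variables that changes by at most $1$ when any one variable changes. Such a function differs from its mean by more than $u$ with probability at most $2e^{-2u^2/n}$. Hoeffding's inequality is the case of a sum.

\end{document}
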